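# Generalization Error Bounds for Norm-Constrained ERM via Underfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized empirical risk minimization (R-ERM) is often analyzed as empirical risk minimization (ERM) over a ball. However, the radius that makes the two coincide depends on the sample, and for convex losses of a vector-valued prediction, ERM over a fixed ball can overfit. We ask whether every problem nevertheless has a good fixed radius, and show that it does. In any dimension, the estimation error of every empirical minimizer over a ball is $\mathcal O(1/(n\mathcal E_{app}))$, up to a term exponentially small in $n\mathcal E_{app}^2$. Here $n$ is the sample size and $\mathcal E_{app}$ is the approximation error of the ball. With $k$ outputs, the worst-case expected generalization error at the best fixed radius is $(\sqrt{\ln\min\{k,n\}}+\mathcal O(1))/\sqrt n$, including the leading constant. The dependence on $k$ is exponentially better than the known rate $\sqrt{k/n}$ for constrained ERM, and strictly worse than the rate $1/\sqrt n$ of R-ERM. We also locate the threshold at which the ball matched to a given penalty inherits the guarantee of that penalty, and determine the optimization accuracy required.

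## 1 Introduction

A norm can control a learning algorithm in two ways. R-ERM adds a penalty $\lambda\|f\|^2$ to the empirical risk, while constrained ERM minimizes the empirical risk over $\mathcal F_c=\{f:\|f\|^2\le c\}$. On a given sample, Lagrangian duality converts one problem into the other (see Kloft et al. 2011). Meng et al. (2016) base their analysis of optimization algorithms on this conversion. They decompose the generalization error relative to $\mathcal F_c$, and use the stability of R-ERM to bound the estimation error by $\mathcal O(1/(\lambda n))$ for convex, Lipschitz and smooth losses of a prediction vector.

Their argument needs both $\lambda$ and $c$ to be independent of the sample, which duality does not provide. The distinction matters. Shalev-Shwartz et al. (2010) showed that ERM over a fixed ball can have constant excess risk on problems that R-ERM learns at rate $1/\sqrt n$. They also observed that no radius works for all distributions. Feldman (2016) obtained such a failure in dimension $\mathcal O(n)$, and Burla and Livni (2026) obtained it there with a unique minimizer.

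The known guarantees for constrained ERM therefore depend on a dimension. They are $\tilde{\mathcal O}(d/n+1/\sqrt n)$ with $d$ parameters (Carmon, Livni and Yehudayoff 2024) and $\mathcal O(\sqrt{k/n})$ with $k$ outputs (Maurer 2016). The latter is tight up to logarithms (Schliserman and Koren 2024). The choice of radius has been studied for scalar kernel regression (Page and Grünewälder 2019), where uniform convergence is available.

These results leave a question that, to our knowledge, has not been asked: *does each distribution have a radius of its own, independent of the sample, at which plain ERM generalizes?* The basic counterexamples do not address it, because the zero function is optimal in them. We obtain the following results, stated here with unit Lipschitz constant and unit target norm.

(1) Underfitting prevents overfitting. Every empirical minimizer over a ball has expected estimation error $\mathcal O\big(1/(n\mathcal E_{app})+e^{-\Omega(n\mathcal E_{app}^2)}\big)$, in any dimension and without smoothness.

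(2) Every problem has a radius with expected generalization error at most $(\sqrt{\ln\min\{k,n\}}+8)/\sqrt n$. On some problems, no radius and no tie-breaking rule does better than $(\sqrt{\ln\min\{k,n\}}-13)/\sqrt n$.

(3) For smooth losses, the ball matched to $\lambda$ at the population level has estimation error $\mathcal O(1/(\lambda n))$ when $\lambda\gtrsim(\ln n/n)^{1/3}$. For $n^{-1/2}\le\lambda\lesssim n^{-1/3}$, the worst case is $\Theta(1/(\lambda^2n))$.

(4) If the constrained problem is solved to accuracy $\rho$, the dimension-free error at the best radius is $\Theta(\sqrt{\ln n/n}+\rho^{1/3})$ in the worst case. For smooth losses, $\rho^{1/3}$ becomes $\rho^{1/2}$.

## 2 Preliminaries

This section fixes the setting and recalls the tools we use.

### 2.1 R-ERM and its Stability

The sample $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, is i.i.d. The hypothesis space $\mathcal F$ is a separable Hilbert space of functions $f:\mathcal X\to\mathbb R^k$ satisfying $\|f(x)\|_2\le K\|f\|$. We allow $k=\infty$, meaning outputs in $\ell_2$.

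Throughout, the loss $l(f,z)=l(y,f(x))$ is convex and $L$-Lipschitz in the output vector, and $l(0,z)$ is integrable. Thus $l(\cdot,z)$ is $G$-Lipschitz on $\mathcal F$, where $G=LK$. The loss is called $\gamma$-smooth if its gradient in the output is $\gamma$-Lipschitz. This setting includes kernel methods and linear maps with the Frobenius norm. When $\mathcal X$ is a single point, it is general stochastic convex optimization.

Let $R(f)=\mathbb E\,l(f,z)$ and $R_S(f)=\frac1n\sum_i l(f,z_i)$. Write $R^\lambda=R+\lambda\|\cdot\|^2$ and $R_S^\lambda=R_S+\lambda\|\cdot\|^2$. The next lemma is the standard stability bound (Bousquet and Elisseeff 2002; Shalev-Shwartz et al. 2010).

**Lemma 2.1.** *Fix $\lambda>0$ and $c\in[0,\infty]$, and let $\tilde f$ minimize $R_S^\lambda$ over $\mathcal F_c$. Then*
$$\mathbb E R^\lambda(\tilde f)-\min_{\mathcal F_c}R^\lambda\le \frac{G^2}{\lambda n}.$$

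In particular, R-ERM with $\lambda=G/(B\sqrt n)$ has expected risk within $2GB/\sqrt n$ of every function of norm at most $B$.

### 2.2 Concentration Tools

Suppose that replacing one instance changes $Z(S)$ by at most $d$. Then $\operatorname{Var}Z\le nd^2/4$, and each one-sided deviation of size $t$ from $\mathbb EZ$ has probability at most $e^{-2t^2/(nd^2)}$. These are the Efron–Stein and McDiarmid inequalities (Boucheron, Lugosi and Massart 2013).

We also use the vector contraction inequality of Maurer (2016). For $L$-Lipschitz functions $\phi_i$ and independent random signs,
$$\mathbb E\sup_f\sum_i\varepsilon_i\phi_i(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,j}\varepsilon_{ij}f_j(x_i).$$
Over $\mathcal F_c$, the expectation on the right is at most $K\sqrt{cnk}$. Symmetrization then gives
$$\mathbb E\sup_{\mathcal F_c}(R-R_S)\le3G\sqrt{ck/n}.\tag{1}$$

## 3 Generalization Analysis

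We first define the errors, then bound the estimation error in terms of the approximation error, and finally examine the ball matched to a penalty. Complete proofs are in the appendices.

### 3.1 Decomposition for a Fixed Ball

Let $V(c)=\min_{\mathcal F_c}R$ and $V_S(c)=\min_{\mathcal F_c}R_S$. Both minima are attained, and both are nonincreasing and $G$-Lipschitz in $\sqrt c$. The models with convergence error at most $\rho$ form the set
$$\mathcal M_S(c,\rho)=\{f\in\mathcal F_c:R_S(f)\le V_S(c)+\rho\}.$$
Given a reference function $f^*\in\mathcal F$, the *generalization error* is
$$\mathcal E(c,\rho)=\sup_{f\in\mathcal M_S(c,\rho)}R(f)-R(f^*).$$
We omit $\rho$ when it is zero. Then $\mathcal E(c)=\mathcal E_{app}(c)+\mathcal E_{est}(c)$, where
$$\mathcal E_{app}(c)=V(c)-R(f^*),\qquad \mathcal E_{est}(c)=\sup_{f\in\mathcal M_S(c)}R(f)-V(c).$$
The reference function need not minimize $R$ unless we say so. The estimation error does not depend on it.

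### 3.2 Expected Bounds for a Fixed Ball

**Theorem 3.1.** *Suppose that $a=\mathcal E_{app}(c)>0$. Put $D^2=\|f^*\|^2-c$ and $\sigma=GD/\sqrt n$. For any $s>0$, let*
$$p=\exp\Big(-\frac12\Big(\frac{a-s}{\sigma}-1\Big)_+^2\Big).$$
*Then*
$$\mathbb E\,\mathcal E_{est}(c)\le\frac{\sigma^2}{s}+G\sqrt c\,\min\Big\{2p,\ \frac{3p\sqrt k+2\sqrt p}{\sqrt n}\Big\}.$$

The capacity term $\sqrt{k/n}$ is multiplied by $p$, which is small once the approximation error exceeds a few multiples of $\sigma$.

The proof needs three lemmas. The first says that optimal values concentrate even where uniform convergence fails. Its proof linearizes at the population minimizer, as in Carmon, Livni and Yehudayoff (2024).

**Lemma 3.2.** *Let $\mathcal C$ be a nonempty closed convex set contained in the ball of radius $D$ about $f_0$. Put $Z=\min_{\mathcal C}R_S-R_S(f_0)$, $\bar Z=\min_{\mathcal C}R-R(f_0)$ and $\sigma=GD/\sqrt n$. For $t\ge0$, each of the events $Z\le\bar Z-(1+t)\sigma$ and $Z\ge\bar Z+t\sigma$ has probability at most $e^{-t^2/2}$.*

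The second restricts attention to the part of the ball that faces $f^*$. It is responsible for the sharp constant in Section 4.

**Lemma 3.3.** *Let $f^*\notin\mathcal F_c$, $D^2=\|f^*\|^2-c$ and $\mathcal C=\{f\in\mathcal F_c:\|f-f^*\|\le D\}$. Then $\mathcal C$ is nonempty. If $\Phi$ is convex and $\inf_{\mathcal C}\Phi\ge\Phi(f^*)$, then $\inf_{\mathcal F_c}\Phi=\inf_{\mathcal C}\Phi$.*

The third says that when the ball underfits the sample, a penalty can be added without moving the minimizer.

**Lemma 3.4.** *With the same $f^*$ and $D$, suppose that $V_S(c)-R_S(f^*)>\lambda D^2$ for some $\lambda>0$. Let $\tilde f$ minimize $R_S^\lambda$ over $\mathcal F_c$. Then $\|\tilde f\|^2=c$ and $\mathcal M_S(c)=\{\tilde f\}$. Moreover, $\|f-\tilde f\|^2\le\rho/\lambda$ for all $f\in\mathcal M_S(c,\rho)$.*

*Proof Sketch of Theorem 3.1:*

*Step 1:* By Lemmas 3.2 and 3.3, the ball underfits the sample by more than $s$, except with probability $p$.

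*Step 2:* On that event, Lemma 3.4 identifies constrained ERM with an algorithm that uses both the constraint and the fixed penalty $s/D^2$. This algorithm is stable, so Lemma 2.1 applies. Inequality (1) is needed only on the complementary event.

Taking $s=a/2$ gives a bound free of $k$.

**Corollary 3.5.** *Under the assumptions of Theorem 3.1,*
$$\mathbb E\,\mathcal E_{est}\le\frac{2G^2D^2}{n\,\mathcal E_{app}}+4G\sqrt c\,\exp\Big(-\frac{n\,\mathcal E_{app}^2}{16G^2D^2}\Big).$$

The first term cannot be improved. Take the loss $-af_1-yf_2$ on $\mathbb R^2$ with a fair sign $y$, and let $c=1$ and $f^*=(2,0)$. Then $\mathcal E_{app}=a$ and $\mathcal E_{est}=a(1-a/\sqrt{a^2+\bar y^2})$, where $\bar y$ is the sample mean. Its expectation is $\Omega(1/(na))$ for $n^{-1/2}\le a\le1$. Section 4 shows that an exponential term is also necessary.

### 3.3 High-Probability Bounds for a Fixed Ball

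The same reduction transfers the tail bound of Klochkov and Zhivotovskiy (2021) to constrained ERM.

**Theorem 3.6.** *In the setting of Theorem 3.1, let $\delta\in(0,1)$ and suppose that $\mathcal E_{app}\ge2\sigma(1+\sqrt{2\ln(2/\delta)})$. With probability at least $1-\delta$, the empirical minimizer over $\mathcal F_c$ is unique and*
$$\mathcal E_{est}\cdot\mathcal E_{app}\le\mathcal O\Big(\frac{G^2D^2\ln(en)\ln(e/\delta)}{n}\Big).$$

### 3.4 Expected Bounds for the Matched Ball

Let $f_\lambda$ minimize $R^\lambda$ over $\mathcal F$. The natural sample-independent counterpart of $\lambda$ is $c=\|f_\lambda\|^2$, since the two population problems then have the same solution.

**Theorem 3.7.** *Let the loss be $\gamma$-smooth, and let $\Gamma=\gamma K^2$, $0<\lambda\le\Gamma/2$ and $c=\|f_\lambda\|^2$. Then*
$$\mathbb E\,\mathcal E_{est}(c)\le\min\Big\{\frac{\Gamma G^2}{\lambda^2n},\ \frac{6G^2}{\lambda n}+4G\sqrt c\,\exp\Big(-\frac{n\lambda^3c}{24\Gamma G^2}\Big)\Big\}.$$
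*Conversely, let $n$ be sufficiently large, $k\ge13n$ and $n^{-1/2}\le\lambda\le n^{-1/3}/13$. There is a problem with $L=K=\gamma=1$ and $c\in[1/2,2]$ on which every tie-breaking rule has expected estimation error $\Omega(1/(\lambda^2n))$.*

Thus the bound $\mathcal O(1/(\lambda n))$ of Meng et al. holds for the matched ball above $\lambda\approx n^{-1/3}$ and can fail below it. At the usual choice $\lambda=n^{-1/2}$, the estimation error can be constant.

Our lower bounds use the following loss. Write $h_\gamma$ for the Huber function, equal to $\gamma t^2/2$ for $|t|\le1/\gamma$ and to $|t|-1/(2\gamma)$ otherwise.

**Lemma 3.8.** *Let $n\ge1$ and $q\ge2$ be integers, $0<b\le1$ and $0<\gamma<\infty$. There is a convex, 1-Lipschitz, $\gamma$-smooth loss $g(y,u)$, with $y\in[q]$ and $u\in\mathbb R^{6q+1}$, that has the following properties.*

*(a) The average $\bar g=\frac1q\sum_yg(y,\cdot)$ is minimized at $0$.*

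*(b) Every list of between $1$ and $n$ labels has a unique empirical minimizer $\hat u$, and $\|\hat u\|^2\le2b^2$.*

*(c) If the list has at most $q/2$ entries, then $\bar g(\hat u)-\bar g(0)\ge h_\gamma(b/2)/4$.*

The main term of $g$ follows Feldman (2016). The idea of letting the minimizer encode the sample, so as to steer it to a bad point, is due to Burla and Livni (2026). We implement it smoothly with one extra coordinate.

## 4 Optimal Generalization Error and Sufficient Training

We now optimize over the radius. Write $\bar k=\min\{k,n\}$.

**Theorem 4.1.** *(i) Let $\|f^*\|\le B$. Every $c$ with $\mathcal E_{app}(c)\ge(\sqrt{\ln\bar k}+2)GB/\sqrt n$ has $\mathbb E\,\mathcal E_{est}(c)\le6GB/\sqrt n$. Consequently, some $c\in[0,B^2]$ satisfies*
$$\mathbb E\,\mathcal E(c)\le\big(\sqrt{\ln\bar k}+8\big)\frac{GB}{\sqrt n}.$$

*(ii) For all $n,k,L,K,B$, there is a problem whose expected risk has a global minimizer $f^*$ with $\|f^*\|\le B$, such that for every $c\ge0$,*
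$$\mathbb E\inf_{f\in\mathcal M_S(c)}R(f)-R(f^*)\ge\big(\sqrt{\ln\bar k}-13\big)\frac{GB}{\sqrt n}.$$

| Method | Worst-case expected error, in units of $GB/\sqrt n$ |
|---|---|
| R-ERM (known) | at most $2$ |
| ERM over the ball of radius $B$ (known) | $\tilde\Theta(\sqrt{\bar k})$ |
| ERM over the best fixed ball (Theorem 4.1) | $\sqrt{\ln\bar k}+\mathcal O(1)$ |

*Table 1: Penalties and constraints with $k$ outputs.*

The lower bound comes from a rare event. With probability about $\bar k^{-1/2}$, the noise hides a signal of strength $\sqrt{\ln\bar k/n}$. The constraint then becomes inactive, and ERM pays about $\sqrt{\bar k/n}$. A penalty remains in force on such samples. We have not optimized the additive constants, so the separation from R-ERM is an asymptotic one.

The good radius must depend on the distribution, but it can be estimated.

**Corollary 4.2.** *Let $\|f^*\|\le B$ and $w=(\sqrt{\ln n}+2)GB/\sqrt n$. Given an independent sample $S'$ of size $n$, let $\hat c$ be the smallest $c$ with $V_{S'}(c)\le V_{S'}(B^2)+3w$. Then $\mathbb E\,\mathcal E(\hat c)\le6w+18GB/\sqrt n$.*

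By Theorem 4.1(ii), no radius chosen independently of $S$ has a better worst-case order when $k\ge n$. Finally, we include the convergence error.

**Theorem 4.3.** *Let $L=K=1$, $16\le\gamma\le\infty$, $0\le\rho\le1$ and $k\ge13n$, with $n$ sufficiently large. Consider all $\gamma$-smooth problems whose expected risk has a global minimizer $f^*$ with $\|f^*\|\le1$, where $\gamma=\infty$ imposes no smoothness. Then*
$$\sup_{\text{problems}}\ \inf_{c\ge0}\ \mathbb E\,\mathcal E(c,\rho)=\Theta\Big(\sqrt{\frac{\ln n}{n}}+\min\{\rho^{1/3},\sqrt{\gamma\rho}\}\Big).$$

Training is therefore sufficient at $\rho\asymp(\ln n/n)^{3/2}$ for Lipschitz losses, and at $\rho\asymp\ln n/n$ for constant $\gamma$. These accuracies are necessary for any guarantee that uses only the convergence error of the optimizer.

## 5 Conclusion

A fixed ball can replace a penalty in convex Lipschitz learning, provided that it underfits slightly. With $k$ outputs, the worst-case price is a factor of order $\sqrt{\ln\min\{k,n\}}$. Our proofs use the Hilbert geometry of the ball, and we leave open which other norms admit a good radius for every problem.

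## 6 Appendices

### 6.1 Proofs of Lemmas 2.1, 3.2, 3.3 and 3.4

**Proof of Lemma 2.1.** Strong convexity gives
$$R_S^\lambda(f)-R_S^\lambda(\tilde f)\ge\lambda\|f-\tilde f\|^2\qquad(f\in\mathcal F_c).\tag{2}$$
Let $\tilde f'$ be the minimizer after $z_j$ is replaced by an independent copy $z_j'$. Adding (2) for the two samples gives $2\lambda\|\tilde f-\tilde f'\|^2\le2G\|\tilde f-\tilde f'\|/n$, so $\|\tilde f-\tilde f'\|\le G/(\lambda n)$. By exchangeability,
$$\mathbb E[R(\tilde f)-R_S(\tilde f)]=\mathbb E[l(\tilde f,z_j')-l(\tilde f',z_j')]\le G^2/(\lambda n).$$
Finally, $\mathbb ER_S^\lambda(\tilde f)\le\min_{\mathcal F_c}R^\lambda$. $\Box$

**Proof of Lemma 3.2.** On $\mathcal C$ we have $|l(f,z)-l(f_0,z)|\le GD$, so replacing one instance changes $Z$ by at most $2GD/n$. By McDiarmid's inequality, it suffices to show that $\bar Z-\sigma\le\mathbb EZ\le\bar Z$. The second inequality is immediate.

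For the first, we may assume that $l(\cdot,z)$ is smooth. Indeed, its Moreau envelopes are smooth, convex and $G$-Lipschitz, and converge to it uniformly in $(f,z)$. Let $v$ minimize $R$ over $\mathcal C$, and put $\xi=\nabla R_S(v)-\nabla R(v)$. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le G^2/n$. For $f\in\mathcal C$ we have $\langle\nabla R(v),f-v\rangle\ge0$, so convexity gives
$$R_S(f)\ge R_S(v)+\langle\xi,f-v\rangle\ge R_S(v)+\langle\xi,f_0-v\rangle-D\|\xi\|.$$
Minimize over $f$, subtract $R_S(f_0)$, and take expectations. $\Box$

**Proof of Lemma 3.3.** Given $f\in\mathcal F_c$, let $v=(1-t)f^*+tf$, with $t\in(0,1]$, be the first point of $\mathcal F_c$ on the segment from $f^*$ to $f$. Then $\|v\|^2=c$, and the points between $v$ and $f^*$ have larger norm. Hence $\langle v,f^*-v\rangle\ge0$. It follows that $\|f^*\|^2\ge c+\|f^*-v\|^2$, so $v\in\mathcal C$. By the hypothesis and convexity,
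$$0\le\Phi(v)-\Phi(f^*)\le t\,(\Phi(f)-\Phi(f^*)).$$
Therefore $\Phi(f)\ge\Phi(v)$. $\Box$

**Proof of Lemma 3.4.** If $\|\tilde f\|^2<c$, then $\tilde f$ minimizes $R_S^\lambda$ over all of $\mathcal F$. The segment from $\tilde f$ to $f^*$ contains a point $v$ with $\|v\|^2=c$, and convexity gives $R_S^\lambda(v)\le R_S^\lambda(f^*)$. Thus $V_S(c)\le R_S(v)\le R_S(f^*)+\lambda D^2$, a contradiction.

Hence $\|\tilde f\|^2=c$. For every $f\in\mathcal F_c$, inequality (2) now gives $R_S(f)-R_S(\tilde f)\ge\lambda\|f-\tilde f\|^2$, which proves the remaining claims. $\Box$

### 6.2 Proofs of Theorem 3.1, Corollary 3.5 and Theorem 3.6

**Proof of Theorem 3.1.** Since $a>0$, we have $f^*\notin\mathcal F_c$. Define the event
$$\mathcal G_s=\{V_S(c)-R_S(f^*)>s\}.$$
Apply Lemma 3.2 with $f_0=f^*$ and the set $\mathcal C$ of Lemma 3.3. Here $\bar Z\ge a$, and by Lemma 3.3 the event $Z>s$ implies $\mathcal G_s$. Therefore
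$$\mathbb P(\text{not }\mathcal G_s)\le p.\tag{3}$$

Let $\lambda=s/D^2$. Let $\tilde f$ and $f_c$ minimize $R_S^\lambda$ and $R$, respectively, over $\mathcal F_c$. On $\mathcal G_s$, Lemma 3.4 gives $\mathcal M_S(c)=\{\tilde f\}$ and $\|\tilde f\|\ge\|f_c\|$, so
$$\mathcal E_{est}=R(\tilde f)-R(f_c)\le R^\lambda(\tilde f)-R^\lambda(f_c)\le R^\lambda(\tilde f)-\min_{\mathcal F_c}R^\lambda.$$
The last expression is nonnegative for every sample. Lemma 2.1 thus yields
$$\mathbb E[\mathcal E_{est}\mathbf 1_{\mathcal G_s}]\le G^2/(\lambda n)=\sigma^2/s.\tag{4}$$

We always have $\mathcal E_{est}\le2G\sqrt c$, so the complement of $\mathcal G_s$ contributes at most $2pG\sqrt c$. We also have
$$\mathcal E_{est}\le W:=\sup_{\mathcal F_c}(R-R_S)-(R-R_S)(f_c).$$
By (1), $\mathbb EW\le3G\sqrt{ck/n}$. Replacing one instance changes $W$ by at most $4G\sqrt c/n$, so $\operatorname{Var}W\le4G^2c/n$. By the Cauchy–Schwarz inequality, the complement contributes at most $p\,\mathbb EW+\sqrt{p\operatorname{Var}W}$, which gives the second term in the minimum. $\Box$

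**Proof of Corollary 3.5.** Take $s=a/2$, and use $\frac12(x-1)_+^2\ge x^2/4-1/2$ at $x=a/(2\sigma)$, together with $2\sqrt e\le4$. $\Box$

**Proof of Theorem 3.6.** Klochkov and Zhivotovskiy (2021) prove the following. If the loss is $\mu$-strongly convex and $M$-Lipschitz on a closed convex subset of a Hilbert space, then with probability at least $1-\delta$, exact ERM has excess risk $\mathcal O(M^2\ln(en)\ln(e/\delta)/(\mu n))$.

Take $s=a/2$ and $\lambda=s/D^2$. By (3), $\mathcal G_s$ has probability at least $1-\delta/2$. Projecting $f^*$ onto $\mathcal F_c$ shows that $a\le G(\|f^*\|-\sqrt c)$, and hence $2\lambda\sqrt c\le G$. The penalized loss is therefore $2G$-Lipschitz and $2\lambda$-strongly convex on $\mathcal F_c$. Apply the cited bound to $\tilde f$ with $\delta/2$ in place of $\delta$, and use the inequality preceding (4). $\Box$

### 6.3 Proofs of Lemma 3.8 and Theorem 3.7

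**Proof of Lemma 3.8.** Let $d=6q$. By Hoeffding's inequality, each vector in $\{\pm d^{-1/2}\}^d$ has inner product above $1/2$ with at most a fraction $e^{-d/8}<2^{-q}$ of these vectors. Greedy selection gives unit vectors $e_A$, indexed by $A\subseteq[q]$, with pairwise inner products at most $1/2$. Define
$$P_y=\{v\in\mathbb R^d:\langle e_A,v\rangle\le b/2\text{ for all }A\not\ni y\}.$$
Then $0\in P_y$, and
$$be_A\in P_y\ \text{ if }y\in A,\qquad\operatorname{dist}(be_A,P_y)\ge b/2\ \text{ if }y\notin A.\tag{5}$$

Choose $q$ rationally independent numbers in $(0,b)$ and subtract their average, obtaining $\mu_1,\dots,\mu_q\in(-b,b)$. The mean $\bar\mu$ of $\mu_y$ over a list determines the label frequencies, and hence the set $A$ of labels that occur. It vanishes only for uniform frequencies.

Lists of length at most $n$ produce finitely many means. We can therefore choose a smooth map $U:\mathbb R\to\mathbb R^d$, compactly supported in $(-1,1)$, with $U(0)=0$ and
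$$U(\bar\mu)=be_A\ \text{ if }A\ne[q],\qquad U(\bar\mu)=0\ \text{ if }A=[q].$$
Let $M=1+2\sup\|U''\|$. For $u=(m,v)\in\mathbb R\times\mathbb R^d$, set
$$g(y,u)=\tfrac12h_\gamma(\operatorname{dist}(v,P_y))+\theta\Big[\sqrt{1+\|v-U(m)\|^2}+Mh_{1/2}(m-\mu_y)\Big].$$

The first term is half the Moreau envelope of a distance function. It is thus convex, $\frac12$-Lipschitz and $\frac\gamma2$-smooth.

The bracket is also convex. Along a direction $(\dot m,\dot v)$, the second derivative of the square root is at least $-\|U''(m)\|\dot m^2$. This lower bound is zero for $|m|\ge1$, while for $|m|<1$ the Huber term has second derivative $M\dot m^2/2$. The gradient of the bracket is bounded and Lipschitz, so $g$ has the required regularity for small $\theta>0$.

Average $g$ over a list. The last term is uniquely minimized at $m=\bar\mu$, since it is convex and is quadratic on $(-1,1)$. The square root is minimized exactly when $v=U(m)$. By (5), the first term vanishes at $(\bar\mu,U(\bar\mu))$. This proves (b), and the same argument with uniform frequencies proves (a).

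For (c), at least half of the labels lie outside $A$. By (5), the first term of $\bar g(\hat u)$ is at least $h_\gamma(b/2)/4$, and the other two terms are no smaller than at $0$. $\Box$

**Proof of Theorem 3.7.** *Upper bounds.* The case $c=0$ is trivial. Note that $R$ is $\Gamma$-smooth, $\nabla R(f_\lambda)=-2\lambda f_\lambda$ and $V(c)=R(f_\lambda)$.

Let $f\in\mathcal M_S(c)$, $d=\|f-f_\lambda\|$ and $\xi=\nabla R_S(f_\lambda)-\nabla R(f_\lambda)$. Since $\|f\|\le\|f_\lambda\|$ and $R_S(f)\le R_S(f_\lambda)$,
$$\lambda d^2\le\langle\nabla R(f_\lambda),f-f_\lambda\rangle\le\|\xi\|d.$$
Thus $d\le\|\xi\|/\lambda$, and smoothness gives
$$R(f)-R(f_\lambda)\le\|\xi\|^2\Big(\frac1\lambda+\frac{\Gamma}{2\lambda^2}\Big)\le\frac{\Gamma\|\xi\|^2}{\lambda^2}.$$
Taking expectations proves the first bound.

For the second, let $\tau=2\lambda/\Gamma\le1$ and choose the reference function $f^*=(1+\tau)f_\lambda$. This is a gradient step from $f_\lambda$ with step size $1/\Gamma$, so $\mathcal E_{app}\ge\|\nabla R(f_\lambda)\|^2/(2\Gamma)=\lambda\tau c$. Also $D^2\le3\tau c$. Now apply Corollary 3.5.

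*Lower bound.* Put $\alpha_\lambda=1/(8\lambda\sqrt n)$. The assumptions give $\alpha_\lambda\le1/8$ and $\alpha_\lambda^2\ge34\lambda$. Take $g$ from Lemma 3.8 with $q=2n$, $b=\alpha_\lambda/2$ and $\gamma=1$.

Use a single input and write $f=(\nu,\alpha,u)$, ignoring unused coordinates. The label consists of a fair sign $\zeta$ and an independent uniform $y\in[q]$. The loss is
$$\tfrac14\Big[h_1(\nu-1)+(\zeta-n^{-1/2})\alpha+h_1(\operatorname{dist}(\alpha,[0,1]))+g(y,u)\Big].$$
It is convex, 1-Lipschitz and 1-smooth. Minimizing each part separately gives $f_\lambda=((1+8\lambda)^{-1},\alpha_\lambda,0)$. Hence $c\le2$ and
$$c\ge1-16\lambda+\alpha_\lambda^2\ge1+1/n+2b^2.$$

By the central limit theorem, the sample mean of $\zeta$ lies in $(n^{-1/2},2n^{-1/2}]$ with probability at least $1/8$ for large $n$. On this event, the unconstrained empirical minimizer has $\nu=1$, $\alpha\in[-n^{-1/2},0)$ and $u=\hat u$. It lies in $\mathcal F_c$, so every $f\in\mathcal M_S(c)$ has these coordinates.

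The $\alpha$-part of the risk of such an $f$ is larger than that of $f_\lambda$, and its $\nu$-part is smaller by at most $8\lambda^2$. By Lemma 3.8(c),
$$4(R(f)-R(f_\lambda))\ge\alpha_\lambda^2/128-32\lambda^2\ge\alpha_\lambda^2(1/128-\lambda)=\Omega(1/(\lambda^2n)).$$
The estimation error is nonnegative on all other samples. $\Box$

### 6.4 Proofs of Theorem 4.1 and Corollary 4.2

By rescaling, assume that $L=K=B=1$.

**Proof of Theorem 4.1(i).** Apply Theorem 3.1 with $s=n^{-1/2}$. Since $c\le1$ and $\sigma\le n^{-1/2}$, we have $p\le\bar k^{-1/2}$ and $\sigma^2/s\le n^{-1/2}$. The remaining term is at most $2/\sqrt n$ if $k\ge n$, and at most $5/\sqrt n$ otherwise. This proves the first claim.

If $\mathcal E_{app}(0)\le(\sqrt{\ln\bar k}+2)/\sqrt n$, take $c=0$. Otherwise, since $\mathcal E_{app}(1)\le0$, continuity gives a $c<1$ at which equality holds. $\Box$

**Proof of Theorem 4.1(ii).** We may assume that $\sqrt{\ln\bar k}\ge13$. Put
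$$q=\min\{\lfloor(k-1)/6\rfloor,n\},\qquad\Lambda=\sqrt{\ln q}.$$
Since $q\ge\bar k/12$, we have $\Lambda\ge\sqrt{\ln\bar k}-2\ge11$. Fix $\eta\in[1/\Lambda,1/8]$, and set
$$t=\Lambda-4,\qquad\epsilon=t/\sqrt n,\qquad J=\lceil n/q\rceil,\qquad b=\eta/\sqrt J,\qquad\gamma=2/b.$$

*Step 1: the problem.* Let $\mathcal X=\{0,\dots,J\}$, and let $\mathcal F$ consist of all functions $\mathcal X\to\mathbb R^k$, with $\|f\|^2=\sum_x\|f(x)\|_2^2$. There are two kinds of instances, whose label sets are taken to be disjoint.

- With probability $1-\eta$, the input is $0$. The label $y$ equals $1$ with probability $(1+\epsilon)/2$ and $0$ otherwise. The loss is $h_{1/\eta}(\alpha-y)$, where $\alpha$ is the first coordinate of $f(0)$.
- With probability $\eta$, the input is uniform on $[J]$ and the label is uniform on $[q]$. The loss is $g$ from Lemma 3.8, applied to the first $6q+1$ outputs.

This loss is convex, 1-Lipschitz and $\gamma$-smooth. Both $R$ and $R_S$ separate over the inputs.

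The conditional risk at input $0$ has derivative $-\epsilon$ on $[\eta,1-\eta]$ and positive derivative at $1$. It therefore has a minimizer in $[1-\eta,1]$. At every other input, zero is optimal. Hence $R$ has a global minimizer $f^*$ of norm at most $1$, and each input contributes a nonnegative amount to the excess risk.

*Step 2: small balls.* If $c<4\eta^2$, every feasible function has $\alpha<2\eta$. Its excess risk is at least
$$(1-\eta)(1-3\eta)\epsilon\ge(1-4\eta)\epsilon.$$

*Step 3: the probability that the signal is hidden.* Let $N_0$ and $N_1$ count the two labels at input $0$, and put $\Delta=N_0-N_1$. Condition on all inputs, with $N_0+N_1\ge1$.

Under fair labels, $\mathbb P(\Delta=0)\le1/2$ and $\mathbb P(|\Delta|>2\sqrt n)\le1/4$. By symmetry, the event $0<\Delta\le2\sqrt n$ then has probability at least $1/8$. The likelihood ratio of the true labels to fair labels is $(1-\epsilon^2)^{N_1}(1-\epsilon)^\Delta$, and $N_1\le n/2$ on this event. So the true conditional probability of $\Delta>0$ is at least
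$$\pi:=\tfrac18(1-\epsilon^2)^{n/2}(1-\epsilon)^{2\sqrt n}\ge\tfrac18e^{-t^2/2-3t-1}\ge\frac{2e^\Lambda}{\sqrt q}.$$
Here we used $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$, together with $\epsilon\le1/2$ and $t^4\le2n$. Both of these follow from $n\ge e^{\Lambda^2}$.

*Step 4: large balls.* Let $c\ge4\eta^2$. If $\Delta>0$, the empirical risk at input $0$ has nonpositive derivative at $0$ and positive derivative at $\eta$, so it has a minimizer in $[0,\eta]$. By Lemma 3.8(b), $R_S$ then has an unconstrained minimizer of squared norm at most $\eta^2+2Jb^2=3\eta^2$. Consequently, every $f\in\mathcal M_S(c)$ minimizes the empirical risk at each input separately.

Let $n_j$ be the number of instances with input $j\in[J]$. Its mean lies in $[\eta q/2,\eta q]$. Thus $\mathbb P(n_j>q/2)\le1/4$ and $\mathbb P(n_j=0)\le e^{-\eta q/2}\le1/8$. Also $\mathbb P(N_0+N_1=0)\le1/8$.

By Step 3, the events $1\le n_j\le q/2$ and $\Delta>0$ hold together with probability at least $\pi/2$. In that case Lemma 3.8(c), with $h_\gamma(b/2)=b/4$, shows that input $j$ contributes at least $\eta b/(16J)$ to the excess risk of every minimizer. Summing over $j$ and using $J\le2n/q$ gives
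$$\mathbb E\inf_{\mathcal M_S(c)}R-R(f^*)\ge\frac{\pi\eta^2}{32\sqrt J}\ge\frac{e^\Lambda}{23\Lambda^2\sqrt n}\ge\frac{\Lambda}{\sqrt n},$$
where the last inequality holds for $\Lambda\ge11$.

Steps 2 and 4 show that, for every $c$,
$$\mathbb E\inf_{\mathcal M_S(c)}R-R(f^*)\ge\frac{(1-4\eta)(\Lambda-4)}{\sqrt n}.\tag{6}$$
For $\eta=1/\Lambda$, the numerator is at least $\Lambda-8\ge\sqrt{\ln\bar k}-10$. $\Box$

**Proof of Corollary 4.2.** We may take $f^*$ to minimize $R$ over $\mathcal F_1$. For $j\in\{1,6\}$, let $c_j$ be the smallest $c$ with $\mathcal E_{app}(c)\le jw$.

Apply Lemma 3.2 to $\mathcal F_{c_1}$, $\mathcal F_{c_6}$ and $\mathcal F_1$, with $f_0=0$, $D=1$ and $t=\sqrt{\ln n}$. Except with probability $6/\sqrt n$, the difference $V_{S'}(c_j)-V_{S'}(1)$ is within $2w$ of $\mathcal E_{app}(c_j)$ for both $j$. This implies $c_6\le\hat c\le c_1$.

In that case $\mathcal E_{app}(\hat c)\le6w$, and either $\hat c=0$ or $\mathcal E_{app}(\hat c)\ge w$. Theorem 4.1(i) bounds the conditional expected estimation error by $6/\sqrt n$. On the exceptional event, $\mathcal E(\hat c)\le2$. $\Box$

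### 6.5 Proof of Theorem 4.3

Let $\epsilon=\min\{\rho^{1/3},\sqrt{\gamma\rho}\}$, with $\epsilon=0$ when $\rho=0$.

*Upper bound.* Put $s=\epsilon+n^{-1/2}$ and $a=s+(\sqrt{\ln n}+1)/\sqrt n$. If $\mathcal E_{app}(0)\le a$, take $c=0$. Otherwise choose $c<1$ with $\mathcal E_{app}(c)=a$. By (3), $\mathcal G_s$ fails with probability at most $n^{-1/2}$.

On $\mathcal G_s$, Lemma 3.4 gives $\|f-\tilde f\|^2\le\rho/s$ for every $f\in\mathcal M_S(c,\rho)$. The Lipschitz property gives $R(f)\le R(\tilde f)+\sqrt{\rho/s}$. For finite $\gamma$, smoothness and the inequality $\|\nabla R(\tilde f)\|^2\le2\gamma(R(\tilde f)-R(f^*))$ also give
$$R(f)-R(f^*)\le2(R(\tilde f)-R(f^*))+\gamma\rho/s.$$
At least one of $\sqrt{\rho/s}$ and $\gamma\rho/s$ is at most $\epsilon$. Using (4), and $\mathcal E(c,\rho)\le2$ outside $\mathcal G_s$, we obtain
$$\mathbb E\,\mathcal E(c,\rho)\le2(a+n^{-1/2})+\epsilon+2n^{-1/2}=\mathcal O\big(\sqrt{\ln n/n}+\epsilon\big).$$

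*Lower bound.* For $k\ge13n$, the problem of Section 6.4 has $q=n$ and $J=1$. With $\eta=1/8$ it is 16-smooth, and (6) gives the lower bound $\Omega(\sqrt{\ln n/n})$.

It remains to prove $\Omega(\epsilon)$ for $\rho>0$. Let $q=2n$ and $b=\frac12\sqrt{\rho/\epsilon}\le\frac12$, and take the sets $P_y$ of (5). Use two equally likely inputs, with the norm of Section 6.4. At input $0$, the loss is $\epsilon h_4(\alpha-1)$. At input $1$, it is $h_\gamma(\operatorname{dist}(v,P_y))$, where $y$ is uniform on $[q]$, $v$ consists of the first $12n$ outputs, and $h_\infty=|\cdot|$. The risk attains its minimum $0$ at $(\alpha,v)=(1,0)$.

If $c\le1/4$, every feasible function has risk at least $\epsilon h_4(1/2)/2=3\epsilon/16$.

If $c>1/4$, put $r=\min\{\sqrt c,1\}$, so that $(r,0)$ is an empirical minimizer. Let $A$ be the set of labels observed at input $1$, and consider $(\alpha,v)=(\sqrt{r^2-b^2},\,be_A)$. This point is feasible, and by (5) its convergence error is at most $\epsilon b^2/r\le\rho$. Since $|A|\le q/2$, its risk is at least
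$$\tfrac14h_\gamma(b/2)\ge\tfrac1{32}\min\{b,\gamma b^2\}\ge\epsilon/128,$$
where the last step uses $\epsilon^3\le\rho$ and $\epsilon^2\le\gamma\rho$. $\Box$
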